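\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Discontinuous Phase Transitions of Alternating Gradient Descent Ascent via Continuous-Time Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularization can turn a cycling minimax algorithm into a convergent one. For gradient descent ascent (GDA) on a one-layer Generative Adversarial Network (GAN), this happens through a Hopf bifurcation, in which a limit cycle shrinks into the stationary point. We ask how much regularization alternating gradient descent ascent (AGDA) needs on the same problem, and how its cycles disappear. If the centered data and latent distributions lie in a common hyperplane, the critical regularization at stepsize $s$ is $\kappa s^3+O(s^4)$ for an explicit $\kappa\approx 0.0024$, whereas GDA needs more than $s/8$. Otherwise none is needed at small stepsizes. The transition is not a Hopf bifurcation. The stationary point is attractive on both sides of it, and the cycles vanish at a positive radius. These results follow from a closed formula for the radial drift of AGDA, which is determined by its $O(s^3)$-resolution ODE.
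\end{abstract}

\section{Introduction}
We study the limiting behavior of first-order methods on the regularized GAN problem
\begin{equation}\label{eq:gan}
\min_{x\in\RR^n}\max_{y\in\RR^n}\ L(x,y)=\EE\log D(\xi)+\EE\log\big(1-D(x+\xi')\big)+\frac\alpha2\|x\|^2-\frac\alpha2\|y\|^2 .
\end{equation}
Here $\xi$ is a data sample, the generator translates a latent sample $\xi'$ by $x$, and the discriminator is the logistic function $D(\xi)=1/(1+e^{y^T\xi})$. Write $z=(x,y)$ and $F=(\nabla_xL,-\nabla_yL)$. Three standard discretizations of the gradient flow (GF) $\dot z=-F(z)$ are Gradient Descent Ascent (GDA)
\[ z^+=z-sF(z), \]
the Extragradient Method (EGM)
\[ z^+=z-sF(z-sF(z)), \]
and Alternating Gradient Descent Ascent (AGDA)
\[ x^+=x-s\nabla_xL(x,y),\qquad y^+=y+s\nabla_yL(x^+,y). \]

\citet{grimmer} used \eqref{eq:gan} to compare these methods. They observed that increasing $\alpha$ brings both GDA and AGDA to convergence, and they proposed Hopf bifurcations as the mechanism. Their bifurcation calculations cover GF, GDA and EGM, but not AGDA. This suggests a question:
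\begin{center}
\emph{How much regularization stops AGDA from cycling, and how do its cycles disappear?}
\end{center}
Linearization cannot answer it. For small $s$, the origin is a linear attractor of AGDA at every level $0<\alpha\le1$, which suggests that any regularization is enough. We show that this is false, and we locate the true threshold.

\subsection{Our Contributions}
Our results concern the discrete-time algorithm with exact gradients. They allow any dimension and any centered distributions with finite covariances $\Sigma$ and $\Sigma'$.
\begin{enumerate}
\item {\bf The radial drift of AGDA.} In a direction where neither distribution has variance, one step of AGDA multiplies a corrected radius $r$ by approximately $1+s(s^3R(r)-\alpha)$. We compute $R$ and prove that it is positive (Theorem~\ref{thm:drift}). The apparent cycles of unregularized AGDA are therefore slow outward spirals.

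\item {\bf A sharp threshold.} If $\Sigma+\Sigma'$ is singular, the critical regularization for convergence from a large ball is $\kappa s^3+O(s^4)$, where $\kappa=\max R$. For point masses, the same holds for convergence from all of $\RR^{2n}$. If $\Sigma+\Sigma'$ is nonsingular, no regularization is needed for small $s$ (Theorem~\ref{thm:threshold}).

\item {\bf A discontinuous phase transition.} Below the threshold, the attractive origin coexists with repulsive and attractive invariant circles. The attractive circles have radius at least $2$ (Theorem~\ref{thm:cycles}). We also rule out a Hopf transition at fixed stepsizes (Theorem~\ref{thm:fixed}).
\end{enumerate}

\subsection{Related Works}
\paragraph{Cycling in simple GANs.}
With point masses, $n=1$ and $\alpha=0$, problem \eqref{eq:gan} is the Dirac-GAN of \citet{mescheder}. They showed that GF moves on circles, that GDA moves outward, and that the Jacobian of AGDA has eigenvalues on the unit circle for moderate stepsizes. Numerically they found AGDA oscillating in stable cycles. Their paper and \citet{grimmer} are the closest to ours. Local stability of GAN training under nondegeneracy conditions is due to \citet{nagarajan}, and \citet{wang} analyze the spectra of minimax methods, including AGDA, when there is little curvature. The threshold found here is not visible in the spectrum.

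\paragraph{Cycling in minimax optimization.}
Attractive cycles of GF can trap many algorithms \citep{hsieh}, and GF can cycle even under two-sided Polyak--\L ojasiewicz conditions \citep{mourrat}. Our cycles have a different source, since they occur where GF converges globally. On bilinear problems AGDA conserves a quadratic energy \citep{bailey}. We measure how the logistic loss breaks this conservation law.

\paragraph{High-resolution ODEs.}
\citet{lu} developed $O(s^r)$-resolution ODEs for minimax algorithms. \citet{grimmer} and \citet{rosca} derived the $O(s)$ correction for AGDA. The latter also stabilize GDA on the Dirac-GAN by a gradient penalty of size $O(s)$. The effect we study is smaller than the truncation error of these models. Our tools are classical: modified equations and invariant manifolds \citep{hlw}, averaging \citep{svm}, and the expansion of return maps through one-forms \citep{francoise}. Modified equations were used to detect energy drift in other integrators by \citet{faou}.

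\section{The One-Layer GAN and Its Linearization}\label{sec:gan}
Throughout, $0<s<1$, $0\le\alpha\le1$ and $\EE\xi=\EE\xi'=0$. We write
\[ \Gamma=\Sigma+\Sigma',\qquad h=s/2,\qquad \beta=s\alpha,\qquad c(u)=\frac{2}{1+e^u}=1-\tanh(u/2). \]
Since the distributions are centered, the gradients are
\begin{equation}\label{eq:grad}
\nabla_xL=\tfrac12\bar c\,y+\alpha x,\qquad \nabla_yL=\tfrac12(\bar c\,x-Hy)-\alpha y,
\end{equation}
where $\bar c=\EE\,c(x^Ty+y^T\xi')$ and
\[ H=-\int_0^1\EE\big[c'(-ty^T\xi)\,\xi\xi^T+c'(x^Ty+ty^T\xi')\,\xi'\xi'^T\big]\,dt . \]
As $-\frac12\le c'<0$, we have $0\preceq H\preceq\Gamma/2$. The next proposition records what the flow and the Jacobians reveal. All proofs are in the appendix.

\begin{prop}\label{prop:linear}
1. \textbf{GF:} Every solution satisfies $\|z(t)\|\le e^{-\alpha t}\|z(0)\|$.\\
2. \textbf{GDA:} If $\Gamma$ is singular and $\alpha\le s/8$, the Jacobian at the origin has spectral radius above one.\\
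3. \textbf{AGDA:} If $s(1+\|\Gamma\|/4)\le1$ and $\alpha>0$, the Jacobian at the origin has spectral radius below one.
\end{prop}

\begin{remark}
The Jacobian in the proof of Theorem 4.1 of \citet{grimmer} involves $\Sigma-\Sigma'$. Both expectations in \eqref{eq:gan} are concave in $y$, and \eqref{eq:grad} gives $\nabla^2_{yy}L(0)=-(\Sigma+\Sigma')/4-\alpha I$. This is why the sum appears here. We do not use that theorem.
\end{remark}

For a unit vector $v\in\ker\Gamma$, the plane $\Pi_v=\{(xv,yv):x,y\in\RR\}$ is invariant under all three algorithms. We call the restriction to it the \emph{planar problem}. There AGDA reads
\begin{equation}\label{eq:planar}
x^+=(1-\beta)x-h\,c(xy)\,y,\qquad y^+=(1-\beta)y+h\,c(x^+y)\,x^+ .
\end{equation}
At $\alpha=0$, the planar gradient flow travels along circles. The fate of each algorithm depends on how it drifts across them.

\section{The Radial Drift of the Three Algorithms}\label{sec:drift}
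We first derive an ODE accurate enough to determine the drift of AGDA. We then compute its drift and transfer the result to the discrete-time algorithm.

\subsection{An $O(s^3)$-Resolution ODE for AGDA}
We regard vector fields as derivations, with bracket $[A,B]=AB-BA$. Let $u=xy$ and $K(u,\epsilon)=1+k_1\epsilon+k_2\epsilon^2+k_3\epsilon^3$, where
\[ k_1=-\tfrac12c',\qquad k_2=\tfrac13c'^2+\tfrac1{12}cc'',\qquad k_3=-\tfrac14c'^3-\tfrac16cc'c'' . \]

\begin{prop}\label{prop:ode}
Let $A=-K(u,-hy^2)\,c(u)\,y\,\partial_x$ and $B=K(u,hx^2)\,c(u)\,x\,\partial_y$. At $\alpha=0$, as a formal power series in $h$, the map \eqref{eq:planar} is conjugate by a near-identity change of variables to the time-$h$ flow of $Z+O(h^4)$, where
\begin{equation}\label{eq:ode}
Z=A+B+\frac{h^2}{48}\big[A-B,[A,B]\big].
\end{equation}
\end{prop}

\subsection{Drift of the ODE}
With $\tau=\tanh t$ and $\sigma=1-\tau^2$, define the even function
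\begin{equation}\label{eq:mu}
\mu(t)=4t\big(\tau-\tfrac13\tau^3\big)+2t\tau\sigma+t^2\sigma(8\tau^2-6)+t^3\tau\sigma(8-12\tau^2).
\end{equation}
Over one revolution, the terms of order $h$ and $h^2$ cancel, and $\mu$ describes what remains.

\begin{prop}\label{prop:return}
During one revolution, the solution of $\dot z=Z(z)$ started at radius $r$ changes $\|z\|^2$ by
\[ \frac{h^3r^2}{12}\int_0^{2\pi}\mu\big(\tfrac14r^2\sin\psi\big)\,d\psi+O(h^4), \]
uniformly for $r$ in compact subsets of $(0,\infty)$.
\end{prop}

The duration of a revolution is proportional to $1+I_0(r^2/2)$, where $I_0$ is the modified Bessel function. This leads to the \emph{drift profile}
\begin{equation}\label{eq:R}
R(r)=\frac{1}{96\pi\,\big(1+I_0(r^2/2)\big)}\int_0^{\pi/2}\mu\big(\tfrac14r^2\sin\psi\big)\,d\psi .
\end{equation}

\begin{prop}\label{prop:R}
The function $R$ is analytic in $r^2$, positive for $r>0$, and strictly increasing on $[0,2]$. It satisfies $R(r)\sim\frac{25}{393216}r^8$ as $r\to0$, and $R(r)\to0$ as $r\to\infty$.
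\end{prop}

Let $\kappa=\max R$ and let $r_*$ be the smallest maximizer. Numerical quadrature gives $\kappa\approx2.44\times10^{-3}$ and $r_*\approx2.15$. No proof uses these values.

\subsection{Drift of the Discrete-time Algorithms}
\begin{theorem}\label{thm:drift}
Fix a disc around the origin of the planar problem. For each algorithm there is a smooth function $J(z)=\|z\|^2(1+O(s))$ such that, as $s\to0$, uniformly on the disc and in $\alpha\in[0,1]$,
\[ J(z^+)-J(z)=2s\|z\|^2\big(\Delta(\|z\|)-\alpha+O(s\alpha)\big), \]
where\\[3pt]
1. \textbf{GDA:} $\Delta(r)=\frac14s\,(1+I_0(r^2/2))^{-1}+O(s^2)$.\\[3pt]
2. \textbf{EGM:} $\Delta(r)=-\frac14s\,(1+I_0(r^2/2))^{-1}+O(s^2)$.\\[3pt]
3. \textbf{AGDA:} $\Delta(r)=s^3R(r)+O(s^4)$.
\end{theorem}

Drift and regularization balance where $\Delta(r)=\alpha$. For GDA the leading term is largest at $r=0$, so the balance point moves into the origin as $\alpha$ approaches $s/8$. This is the Hopf scenario. For AGDA the leading term vanishes at $r=0$ and is largest at $r_*$.

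To work in higher dimensions and far from the origin, we prove a more general estimate. For vectors $x,y$, put
\[ X=\|x\|^2,\quad Y=\|y\|^2,\quad u=x^Ty,\quad E=X+Y,\quad N=X-Y,\quad \ell=\sqrt{XY-u^2}, \]
and write $N+2iu=\rho e^{i\psi}$, so that $\rho^2=E^2-4\ell^2$. When $\Gamma=0$, AGDA acts on $g=(E,N,u)$ by a map $T_\alpha$ that does not depend on $n$. It replaces $(x,y)$ by two linear combinations with determinant $(1-\beta)^2$, so
\begin{equation}\label{eq:ell}
\ell^+=(1-\beta)^2\ell .
\end{equation}
The planar problem is the case $\ell=0$. Call a smooth function of $g\in\RR^3$ \emph{tame} if it and each of its derivatives grow at most polynomially.

\begin{lemma}\label{lem:avg}
There are tame functions $V_1,V_2,V_3,m$ vanishing at $g=0$, with $m$ depending only on $(E,\ell)$, and constants $C,q$, such that $V=E+hV_1+h^2V_2+h^3V_3$ satisfies
\begin{align}
|V\circ T_0-V-h^4c(u)\,m|&\le Ch^5c(u)E(1+E)^q,\label{eq:avg1}\\
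|V\circ T_\alpha-V\circ T_0+2\beta E|&\le Ch\beta E(1+E)^q\label{eq:avg2}
\end{align}
whenever $h(1+E)\le1$. At $\ell=0$ we have $m=\frac{E}{24\pi}\int_0^{2\pi}\mu(\frac14E\sin\psi)\,d\psi$.
\end{lemma}

The factor $c(u)$ on the right of \eqref{eq:avg1} matters. On part of every large revolution it is exponentially small, so the iterates stall while the regularization keeps acting.

\section{Phase Transitions between Cycling and Convergence}\label{sec:phase}
We now return to \eqref{eq:gan} with general distributions.

\begin{definition}
The critical regularization $\alpha^*(s,\bar r)$ is the supremum of those $\alpha\in[0,1]$ for which some AGDA trajectory with $\|z_0\|<\bar r$ fails to converge to the origin. It is zero if there is no such $\alpha$.
\end{definition}

\begin{theorem}\label{thm:threshold}
Fix the two distributions and a radius $r_*<\bar r<\infty$.\\
1. If $\Gamma\succ0$ and $s$ is small enough, AGDA converges to the origin for all $\|z_0\|<\bar r$ and $\alpha\in[0,1]$.\\
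2. If $\Gamma$ is singular, then $\alpha^*(s,\bar r)=\kappa s^3+O(s^4)$ as $s\to0$.\\
3. If $\Gamma=0$, then also $\alpha^*(s,\infty)=\kappa s^3+O(s^4)$.
\end{theorem}

For scale, at $s=0.2$ the leading term $\kappa s^3$ is about $2\times10^{-5}$, while GDA requires more than $0.025$.

The proof shows that every trajectory eventually obeys the planar drift law. Split $x$ and $y$ orthogonally along $\ker\Gamma$ and $\operatorname{range}\Gamma$. Let $\hat z=(\hat x,\hat y)$ be the range component, and compute $g$ and $\ell$ from the kernel component.

\begin{lemma}\label{lem:reduce}
Fix the distributions, $a>0$ and $\bar r<\infty$, allowing $\bar r=\infty$ if $\Gamma=0$. For all small $s$ and all $\alpha\in[as^3,1]$, every AGDA trajectory with $\|z_0\|<\bar r$ has $\hat z_k\to0$, and $\limsup E_k$ is bounded independently of $s$, $\alpha$ and $z_0$. Moreover, for large $k$ there are $J_k=E_k(1+O(s))$ and $\varepsilon_k\to0$ with
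\begin{equation}\label{eq:scalar}
J_{k+1}-J_k=2sJ_k\big(s^3R(\sqrt{J_k})-\alpha+O(s^4+s\alpha)\big)+\varepsilon_k .
\end{equation}
The implied constants do not depend on the trajectory.
\end{lemma}

\subsection{Cycles below the Threshold}
By Proposition~\ref{prop:R}, for all $a\in(0,\kappa)$ outside a discrete set, the equation $R(r)=a$ has finitely many positive roots $r_1<\dots<r_{2d}$, all simple. Here $d\ge1$, and $R'(r_j)$ is positive for odd $j$ and negative for even $j$.

\begin{theorem}\label{thm:cycles}
Let $\Gamma$ be singular. Fix such an $a$, and fix $\bar r$ as in Lemma~\ref{lem:reduce}. For $\alpha=as^3$ and all small $s$:\\
1. Each plane $\Pi_v$ contains, for each $j$, an invariant closed curve of AGDA within $O(s)$ of the circle of radius $r_j$. Within that plane, the curve is repulsive for odd $j$ and attractive for even $j$.\\
2. Every trajectory with $\|z_0\|<\bar r$ either converges to the origin or satisfies $\limsup_k\big|\|z_k\|-r_j\big|=O(s)$ for some $j$.
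\end{theorem}

Since $R$ increases on $[0,2]$, the attractive radii all exceed $2$. As $a$ increases to $\kappa$, the attractive and repulsive radii approach the maximizers of $R$, and for $a>\kappa$ no cycle remains. In the limit $s\to0$ this is the picture of a fold of cycles \citep{kuznetsov}. We expect that $d=1$ always, but we have not proved that $R$ has only one positive critical point.

\subsection{Fixed Stepsizes}
The results above are asymptotic in $s$. Near the origin, we can also treat a fixed stepsize. Let
\[ Q(x,y)=x^2+y^2-\frac s2xy,\qquad l(s)=\frac{8s^4(25-2s^2)}{3(16-s^2)^4(8-s^2)}>0 . \]

\begin{theorem}\label{thm:fixed}
Fix $s\in(0,1)$ and $\varepsilon\in(0,1)$. For all sufficiently small $\alpha>0$, a trajectory of \eqref{eq:planar} converges to the origin if $Q(z_0)^4\le(1-\varepsilon)\,2s\alpha/l(s)$, and it does not if $Q(z_0)^4\ge(1+\varepsilon)\,2s\alpha/l(s)$.
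\end{theorem}

Thus weak regularization creates a basin whose radius is only of order $\alpha^{1/8}$. In particular, $\alpha^*(s,\bar r)>0$ for every $s\in(0,1)$ and $\bar r>0$ when $\Gamma$ is singular. If also $s(1+\|\Gamma\|/4)\le1$, Proposition~\ref{prop:linear} shows that the origin attracts a fixed neighborhood for all $\alpha$ near $\alpha^*$. So at none of these stepsizes does AGDA reach convergence through a Hopf bifurcation of the origin.

\section{Conclusion}
On the one-layer GAN with degenerate distributions, alternation lowers the regularization needed for convergence from order $s$ to order $s^3$. It also changes the nature of the transition: the cycles of AGDA disappear away from the stationary point, with no change in its stability. The exact number of cycles and the effect of stochastic gradients remain open.

\appendix
\section{Deferred Proofs}

\subsection{Proof of Proposition~\ref{prop:linear}}
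Along GF, \eqref{eq:grad} gives $\frac{d}{dt}\|z\|^2=-y^THy-2\alpha\|z\|^2$, which proves the first claim.

At the origin, $\bar c=1$ and $H=\Gamma/2$. Consider an eigendirection of $\Gamma$ with eigenvalue $\lambda$. If $\lambda=0$, GDA has eigenvalues $1-\beta\pm ih$. Their squared modulus is at least $1+s^4/64$ when $\alpha\le s/8$.

For AGDA, put $\beta'=\beta+s\lambda/4\in(0,1]$. The Jacobian has determinant $(1-\beta)(1-\beta')\in[0,1)$ and trace $2-\beta-\beta'-h^2$. Its characteristic polynomial equals $\beta\beta'+h^2>0$ at $1$ and $(2-\beta)(2-\beta')-h^2>0$ at $-1$. Hence both roots lie in the open unit disc.

\subsection{Proof of Proposition~\ref{prop:ode}}
An Euler step for a scalar equation $\dot x=f(x)$ is formally the time-$h$ flow of
\[ f-\tfrac h2f'f+h^2\big(\tfrac13f'^2f+\tfrac1{12}f''f^2\big)-h^3\big(\tfrac14f'^3f+\tfrac16f''f'f^2\big)+O(h^4), \]
as one checks by matching Taylor series \citep[Chapter IX]{hlw}. Each half of \eqref{eq:planar} is such a step with the other variable frozen. This gives $A$ and $B$ up to $O(h^4)$.

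The composition is conjugate to $e^{hA/2}e^{hB}e^{hA/2}$. Let $W=[A,B]$. By the symmetric Baker--Campbell--Hausdorff formula, this product is the time-$h$ flow of
\[ A+B-\tfrac{h^2}{24}[A,W]-\tfrac{h^2}{12}[B,W]+O(h^4)=Z-\tfrac{h^2}{16}[A+B,W]+O(h^4). \]
A further conjugation by the flow of $h^2W/16$ removes the last bracket.

\subsection{Proof of Proposition~\ref{prop:return}}
Let $\varphi$ be the polar angle of $(x,y)$, and let $\avg{\cdot}$ denote the mean over $\varphi$. In the plane, $XY=u^2$ and $E^2=N^2+4u^2$. Along a circle,
\begin{equation}\label{eq:circle}
dY=-dX=2u\,d\varphi,\qquad dN=-4u\,d\varphi,\qquad du=N\,d\varphi .
\end{equation}

\paragraph{The orbit equation.}
Take divergences with respect to the area form $\Omega=dE\wedge d\varphi/c=2\,dx\wedge dy/c$. For a vector field $U$, put $\vartheta_U=-\iota_U\Omega$, so that the orbits of $U$ solve $\vartheta_U=0$. Cartan's formula gives
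\begin{equation}\label{eq:cartan}
\vartheta_{[U,U']}=d\big(\vartheta_{U'}(U)\big)+(\dv U')\,\vartheta_U-(\dv U)\,\vartheta_{U'} .
\end{equation}
We have $\vartheta_A=K(u,-hY)\,dY$ and $\vartheta_B=K(u,hX)\,dX$. At $h=0$ both fields are divergence free, with $Au=-cY$, $Bu=cX$ and $BY=-AX=2cu$. Put $b=ck_1'=-\frac12cc''$. Up to $O(h^2)$,
\[ \dv A=hbY^2,\qquad \dv B=hbX^2,\qquad \dv W=A\dv B-B\dv A=-hcE(u^2b'+4ub). \]
By \eqref{eq:cartan}, $\vartheta_W=-2\,d(cu)+O(h)$. Applying \eqref{eq:cartan} again,
\[ \vartheta_{[A-B,W]}=d\big(2Ec(cu)'+O(h)\big)+hE\big(c(u^2b'+4ub)\,dN-2bN(cu)'\,du\big)+O(h^2). \]
Define
\[ G(u)=\int_0^uk_2(t)\,t\,dt,\qquad \gamma=k_2(E^2-u^2)+2G,\qquad \chi=\tfrac1{24}c(cu)'-2G . \]
Since $X^3+Y^3=E^3-3Eu^2$, we have $k_2(X^2dX+Y^2dY)=\gamma\,dE-2\,d(EG)$. Collecting terms,
\[ \frac{\vartheta_Z}{1+h^2\gamma}=d\tilde E+h\omega_1+h^3(\omega_3-\gamma\omega_1)+O(h^4), \]
where $\tilde E=E+h^2E\chi+O(h^3)$ and
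\begin{align*}
\omega_1&=k_1(X\,dX-Y\,dY),\\
\omega_3&=k_3(X^3dX-Y^3dY)+\tfrac1{48}E\big(c(u^2b'+4ub)\,dN-2bN(cu)'\,du\big).
\end{align*}

\paragraph{The return map.}
Use $(\tilde E,\varphi)$ as coordinates and drop the tilde. This replaces $\omega_1$ by $\omega_1-h^2E\chi\,\iota_{\partial_E}d\omega_1$, up to $h^2$ times an exact form and terms of order $h^3$.

Because $k_1$ is even, the form $dE+h\omega_1$ is invariant under $y\mapsto-y$. An integral curve from the positive to the negative $x$-axis therefore closes up with its mirror image. So only the terms of order $h^3$ and higher displace the orbit, and one revolution changes $E$ by
\[ -h^3\oint\big(\omega_3-\gamma\omega_1-E\chi\,\iota_{\partial_E}d\omega_1\big)+O(h^4)=:2\pi h^3M(E)+O(h^4), \]
where the integral is over the circle. Undoing the change of coordinates does not affect the leading term. We have $d\omega_1=\frac12c''(E^2-2u^2)\,dE\wedge d\varphi$. Using \eqref{eq:circle},
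\[ \frac ME=\avg{\tfrac12c''\chi\,(E^2-2u^2)+uc'\gamma+2k_3u(E^2-3u^2)+\tfrac1{12}cu^2(ub'+4b)+\tfrac1{24}bN^2(cu)'} . \]

\paragraph{Simplification.}
Write $c=1+w$, where $w=-\tanh(u/2)$ is odd. The integrand has parts of degree one, two and three in $w$. The parts of degree one and three are odd in $u$ and have mean zero. The linear parts of $\chi$ and $\gamma$ are $\frac14w-\frac18uw'$ and $\frac1{12}w''(E^2-u^2)+\frac16(uw'-w)$. Hence twelve times the quadratic parts of the five terms are, in order,
\begin{gather*}
\big(\tfrac32ww''-\tfrac34uw'w''\big)(N^2+2u^2),\qquad uw'w''(N^2+3u^2)+2uw'(uw'-w),\\
-4uw'w''(N^2+u^2),\qquad -\tfrac12u^3w'w''-u^3ww'''-4u^2ww'',\qquad -\big(\tfrac12ww''+\tfrac14uw'w''\big)N^2 .
\end{gather*}
Their sum is
\[ N^2(ww''-4uw'w'')+2uw'(uw'-w)-u^2ww''-3u^3w'w''-u^3ww''' . \]
For any $f(u)$, integrating $d(Nf)$ around the circle gives $\avg{N^2f'}=4\avg{uf}$. Take $f=ww'-2uw'^2+\int_0^uw'^2$, for which $f'=ww''-4uw'w''$. Then
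\[ \frac{12M}E=\avg{4u\int_0^uw'^2+2uww'-6u^2w'^2-u^2ww''-3u^3w'w''-u^3ww'''} . \]
This integrand keeps its form when $u$ is rescaled or $w$ changes sign. We may thus replace $u$ by $t=u/2$ and $(w,w',w'',w''')$ by $(\tau,\sigma,-2\tau\sigma,\sigma(6\tau^2-2))$. The result is $\mu(t)$. Therefore $M=\frac E{12}\avg{\mu(u/2)}$ with $u=\frac12E\sin2\varphi$, as claimed.

\subsection{Proof of Proposition~\ref{prop:R}}
Analyticity is clear. The two limits follow from $\mu(t)=\frac{50}3t^4+O(t^6)$ at zero and $\mu(t)=O(|t|)$ at infinity.

For $t>0$, write
\[ \frac{\mu(t)}t=4\big(\tau-\tfrac13\tau^3-t\sigma^2\big)+2\sigma(\tau-t\sigma)+2t\tau^2\sigma+t^2\tau\sigma(12\sigma-4). \]
The first three terms are positive, because $\sigma$ decreases, $\tau=\int_0^t\sigma$ and $\tau-\frac13\tau^3=\int_0^t\sigma^2$. The fourth is nonnegative if $\sigma\ge\frac13$. Suppose $\sigma<\frac13$. Since $\cosh t\ge1+t^2/2\ge\sqrt2\,t$, we have $t^2\sigma\le\frac12$, so the fourth term is at least $-2\tau+6\tau\sigma$. Since $t\sigma\le\tau$, the first is at least $\frac83\tau-\frac83\tau\sigma$. Their sum is positive. Thus $\mu(t)>0$, and $R(r)>0$ for $r>0$.

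For monotonicity, let $0<t\le1$ and $\lambda=t/\tau\in[1,1.32]$. Then $\tau^2<0.581$ and $\tau^2\sigma\le\frac14$, so
\[ \Big(\frac\mu t\Big)'=\sigma\tau^2\big(-2+\lambda(44-56\tau^2)+\lambda^2(8-60\tau^2\sigma)\big)\ge\sigma\tau^2(-2+11.4\lambda-7\lambda^2)>0 . \]
Hence $p^{-1}\int_0^{\pi/2}\mu(p\sin\psi)\,d\psi$ increases for $p=r^2/4\in(0,1]$. On the same interval $(1+I_0(2p))/p$ decreases, since its derivative is at most $-2+\sum_{k\ge1}(2k-1)/k!^2<0$. The function $R$ is a constant multiple of the ratio of the two.

\subsection{Proof of Lemma~\ref{lem:avg}}
Let $\partial_\varphi=N\partial_u-4u\partial_N$. Its flow $\mathcal R_t$ rotates $\psi$ by $2t$ and fixes $E$ and $\ell$. Let $\avg\cdot$ be the mean along this flow. If $f$ is tame, vanishes at $0$ and has mean zero, then $\frac1{2\pi}\int_0^{2\pi}t\,f\circ\mathcal R_t\,dt$ is a tame solution of $\partial_\varphi U=f$ that vanishes at $0$.

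\paragraph{Construction of $V$.}
Here we allow $h$ of either sign. At $\alpha=0$, the two half-steps are
\[ u_1=u-hc(u)Y,\quad X^+=X-hc(u)(u+u_1),\qquad u^+=u_1+hc(u_1)X^+,\quad Y^+=Y+hc(u_1)(u_1+u^+). \]
Thus $T_0g=g+hc(u)\Phi(g,h)$, where $\Phi$ is a polynomial in $g$, $h$, $c(u)$ and $c(u_1)/c(u)$. It satisfies $\Phi(0,h)=0$ and $\Phi(g,0)\cdot\nabla=\partial_\varphi$. All derivatives of $\log c$ are bounded, so each derivative of $\Phi$ is polynomially bounded when $|h|(1+E)\le1$. For tame $f$, Taylor's theorem in $h$ gives
\begin{equation}\label{eq:taylor}
f\circ T_0-f=hc(u)\big(\partial_\varphi f+hD_1f+h^2D_2f+h^3D_3f+O(h^4E(1+E)^q)\big)
\end{equation}
for some $q$, where each $D_jf$ is tame and vanishes at $0$. Start from $V_0=E$ and define successively
\[ f_j=\sum_{i<j}D_{j-i}V_i,\qquad m_j=\avg{f_j},\qquad \partial_\varphi V_j=m_j-f_j\qquad(j=1,2,3). \]
Then $V\circ T_0-V=c(u)(h^2m_1+h^3m_2+h^4m_3)$, with the error allowed in \eqref{eq:avg1}.

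Regularization changes $z^+$ by $-\beta z+O(h\beta(1+E)\|z\|)$. Since $\beta\le2h$, this gives $T_\alpha g=T_0g-2\beta g+O(h\beta E(1+E))$, and \eqref{eq:avg2} follows. It remains to identify the $m_j$.

\paragraph{A uniqueness principle.}
Let $j\ge2$. Suppose two functions of the form $E+O(h)$ have increments $h^{j+1}(c\,m+O(h))$ and $h^{j+1}(c\,\tilde m+O(h))$ under $T_0$, locally uniformly, where $m$ and $\tilde m$ are continuous functions of $(E,\ell)$. Then $m=\tilde m$.

To see this, run $\lfloor h^{-j-1/2}\rfloor$ steps from a given point. During these steps $\ell$ is constant and $E$ changes by $O(h^{1/2})$. The difference of the two functions changes by $(m-\tilde m+o(1))\,h^{j+1}\sum_kc(u_k)$. This change is $O(h)$, while $h^{j+1}\sum_kc(u_k)$ has exact order $h^{1/2}$. Letting $h\to0$ proves the claim.

\paragraph{The first two terms vanish.}
The half-step formulas give $D_1E=cN-c'u(E-N)$. Any function of the form $Nf(u)$ has mean zero, and $c'u$ is odd in $u$. Hence $m_1=0$.

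Now display the stepsize as a superscript. Let $S_x^h,S_y^h$ be the two half-steps and let $\varsigma(x,y)=(y,x)$. Then $\varsigma S_x^{-h}\varsigma=S_y^h$ and $\varsigma S_y^{-h}\varsigma=S_x^h$, so
\[ T_0^{-h}\circ\varsigma S_x^h=\varsigma S_x^h\circ T_0^h . \]
Under $T_0^h$, the function $V^{-h}\circ\varsigma S_x^h=E+O(h)$ therefore has increment $-h^3c\,m_2+O(h^4)$. By uniqueness, $m_2=-m_2=0$. This proves \eqref{eq:avg1} with $m=m_3$.

\paragraph{The third term at $\ell=0$.}
Apply the same recursion to the planar field $Z=c\,\partial_\varphi+O(h)$. It gives $U=E+O(h)$ with $ZU=c\,(h\tilde m_1+h^2\tilde m_2+h^3\tilde m_3)+O(h^4)$, where the $\tilde m_j$ depend only on $E$. Integrating over one revolution and comparing with Proposition~\ref{prop:return} shows successively that $\tilde m_1=0$, $\tilde m_2=0$ and $\tilde m_3=M$. Compose $U$ with the conjugacy of Proposition~\ref{prop:ode}, truncated after order $h^4$. The result is a function $E+O(h)$ with increment $h^4cM+O(h^5)$ under $T_0$. By uniqueness, $m_3=M$ at $\ell=0$.

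\subsection{Proof of Theorem~\ref{thm:drift}}
Since $u=\frac12\rho\sin\psi$, we have $\avg c=1$ and $\avg{1/c}=\frac12(1+I_0(\rho/2))$.

For AGDA, solve $\partial_\varphi U=m/(c\avg{1/c})-m$ and put $J=V+h^3U$. By Lemma~\ref{lem:avg}, on bounded sets and for every $\ell$,
\begin{equation}\label{eq:J}
J\circ T_\alpha-J=\frac{2h^4m(E,\ell)}{1+I_0(\rho/2)}-2\beta E+O\big((h^5+h\beta)E\big).
\end{equation}
At $\ell=0$, the first term on the right equals $2s^4E\,R(\sqrt E)$.

For GDA and EGM at $\alpha=0$, identify $z$ with $x+iy$. The updates multiply $z$ by $1+ihc$ and by $1+ih\tilde c\,(1+ihc)$ respectively, where $\tilde c=c+O(h)$ is real. So $E$ changes by $\pm h^2c^2E+O(h^3E)$, with the upper sign for GDA. Take $J=E+hU$ with $\partial_\varphi U=\pm E\big(1/(c\avg{1/c})-c\big)$. Its increment is $\pm h^2E/\avg{1/c}+O(h^3E)$. Regularization again adds $-2\beta E+O(h\beta E)$.

\subsection{Proof of Lemma~\ref{lem:reduce}}
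Note that $16ah^4\le\beta\le2h$. Steps 1--3 treat finite $\bar r$. Steps 4 and 5 reduce the case $\Gamma=0$, $\bar r=\infty$ to that one.

\paragraph{Step 1: the range component decays.}
This step holds for all $\alpha\in[0,1]$. On a bounded set there is $c_0>0$ with $\bar c\ge c_0$ and $H\succeq c_0I$ on $\operatorname{range}\Gamma$. For the second bound, restrict the expectations defining $H$ to a ball so large that the truncated second moment matrices sum to at least $\Gamma/2$. The two values of $\bar c$ used in one AGDA step differ by $O(h)$. So $\Lambda=\|\hat z\|^2-\delta\hat x^T\hat y$ satisfies
\[ \Lambda^+-\Lambda=-2\beta\Lambda-2h\,\hat y^TH\hat y-\delta h\big(\bar c\|\hat x\|^2-\bar c\|\hat y\|^2-\hat x^TH\hat y\big)+O(h^2\|\hat z\|^2), \]
with $H$ evaluated at $(x^+,y)$. For a small fixed $\delta\in(0,1]$ and all small $h$, Young's inequality bounds the right side by $-\frac14\delta c_0h\|\hat z\|^2$. As long as the trajectory stays in the bounded set, we obtain
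\[ \|\hat z_k\|^2\le3e^{-\delta c_0hk/6}\|\hat z_0\|^2 . \]

\paragraph{Step 2: the kernel component stays bounded.}
The kernel component follows the point-mass update with each value of $c$ replaced by $\bar c=c+O(\|\hat z\|^2)$. Hence \eqref{eq:ell} still holds, and on bounded sets
\[ g^+=T_\alpha g+O(h\|\hat z\|^2),\qquad E^+\le E+O(h^2). \]
Since $m$ is tame, we can choose $E_2\ge2\bar r^2$ such that $2|m|/(1+I_0(\rho/2))\le16aE$ whenever $E\ge E_2$ and $\ell\le\bar r^2$. Work in the bounded set $\{E\le3E_2,\ \|\hat z\|\le2\bar r\}$.

During the first $\lceil h^{-3/2}\rceil$ steps, $E$ grows by at most $O(h^{1/2})$. Afterwards $\|\hat z\|\le h^2$ by Step 1. Then \eqref{eq:J} shows that $J=E(1+O(h))$ decreases whenever $E_2\le E\le3E_2$. So $E_k\le2E_2$ for all $k$, and the trajectory never leaves the bounded set.

\paragraph{Step 3: the limit.}
We now have $\hat z_k\to0$ and $\ell_k\to0$. Put $J_k=J(g_k)$. Uniform continuity of the first term of \eqref{eq:J} gives \eqref{eq:scalar}.

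\paragraph{Step 4: moderately large radii.}
Let $\Gamma=0$. By \eqref{eq:ell}, we may assume $\ell_k\le1$ for all $k$. We claim there are $\epsilon>0$ and $E_0=E_0(a)$ such that, for small $h$, any trajectory reaching $E\le E_1:=h^{-\epsilon}$ goes on to reach $E\le E_0$.

After enlarging $q$, \eqref{eq:avg1} gives $V\circ T_0-V\le C_1h^4c(u)E^q$ for $E\ge10$ and $h(1+E)\le1$. Choose a smooth $2\pi$-periodic function $\Theta$ with $\Theta'(\psi)=-1$ wherever $\sin\psi\le\frac12$, and put
\[ \tilde V=V+C_1h^3E^q\,\Theta(\psi). \]
The new term has polynomially bounded derivatives where $E\ge5$ and $\rho\ge E/2$, so the expansion \eqref{eq:taylor} applies to it. If $\epsilon$ is small enough, then uniformly on $10\le E\le2E_1$ as $h\to0$, we have $\tilde V=E(1+o(1))$ and
\[ \tilde V\circ T_\alpha-\tilde V\le C_1h^4c(u)E^q\big(1+2\Theta'(\psi)+o(1)\big)-\beta E . \]
Where $\sin\psi\le\frac12$, the first term is negative. Elsewhere $u\ge E/5$, and the first term is $O(h^4E^qe^{-E/5})$. Since $\beta\ge16ah^4$, the right side is at most $-\beta E/2$ for $E\ge E_0(a)$. This proves the claim.

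\paragraph{Step 5: very large radii.}
Suppose for contradiction that $E_k>E_1$ for all $k$. One AGDA step consists of the shear $x\mapsto x-p_xy$, the shear $y\mapsto y+p_yx$, and multiplication by $1-\beta$. Here $p_x=hc(u)/(1-\beta)$ and $p_y=hc(y^Tx^+)$ both lie in $(0,3h]$.

The first shear changes $\zeta=N+2iu$ by $\delta\zeta=O(p_xE)$, with
\[ \operatorname{Im}(\bar\zeta\,\delta\zeta)=2p_x(EY-p_xuY-2\ell^2). \]
Since $|\zeta|=E(1+o(1))$, the angle $\psi$ changes by $O(p_x)$, and this change is at least $p_xY/E-\ell^2$. Likewise, the second shear changes $\psi$ by $O(p_y)$, and by at least $p_yX/E-\ell^2$, evaluated after the first shear. Recall that $\sum_k\ell_k^2<\infty$.

If the lifted angle $\psi_k$ is bounded above, then $p_xY/E\to0$ and $p_yX/E\to0$. The relative displacements of both shears then tend to zero, so $E_{k+1}/E_k\to(1-\beta)^2$. This is a contradiction.

Otherwise, at some time $\psi$ is within $0.1$ of $\pi/2$ modulo $2\pi$. As long as $\sin\psi\ge\frac12$, both $u$ and $y^Tx^+$ exceed $E/5$. Hence $p_x,p_y=O(e^{-E/5})=o(\beta)$, and $E_{k+1}\le(1-\beta)E_k$. Counting these steps backward from the latest one, the total change of $\psi$ is
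\[ O\Big(\sum_{j\ge0}e^{-E_1(1+j\beta)/5}\Big)=O\big(e^{-E_1/5}/\beta\big)=o(1). \]
So the trajectory never leaves the sector, and $E_k\to0$. This is again a contradiction.

Every trajectory therefore reaches $E\le E_0(a)$, and Steps 1--3 apply from that time on.

\subsection{Proof of Theorem~\ref{thm:threshold}}
If $\Gamma\succ0$, then $z=\hat z$, and Step 1 above, on the ball of radius $2\bar r$, proves the first claim.

For the upper bounds, apply Lemma~\ref{lem:reduce} with $a=\kappa$. If $C$ is large enough and $\alpha\ge\kappa s^3+Cs^4$, then \eqref{eq:scalar} gives $J_{k+1}\le(1-s^5)J_k+\varepsilon_k$. Hence $z_k\to0$.

For the lower bounds, let $\alpha=\kappa s^3-Cs^4$, and start in a plane $\Pi_v$ at a fixed radius between $r_*$ and $\bar r$. Each step changes $\|z\|$ by a factor $1+O(s)$. A trajectory converging to the origin would therefore have a step, near radius $r_*$, with $J(z)>r_*^2\ge J(z^+)$. At that step $\|z\|=r_*+O(s)$, so $R(\|z\|)\ge\kappa-O(s)$. For large $C$, Theorem~\ref{thm:drift} gives $J(z^+)>J(z)$, a contradiction.

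\subsection{Proof of Theorem~\ref{thm:cycles}}
1. We use the following invariant manifold theorem \citep[Theorem XII.3.1]{hlw}. Let $\mathcal I$ be a compact interval, and let $(\theta,J)\mapsto(\theta+f_1(\theta,J),f_2(\theta,J))$ map $\RR\times\mathcal I$ into itself. Let $L_{i\theta}$ and $L_{iJ}$ be Lipschitz constants of $f_i$ in the two variables. If
\[ L_{1\theta}+L_{2J}+2\sqrt{L_{1J}L_{2\theta}}<1, \]
then there is an invariant Lipschitz graph over $\theta$ that attracts all orbits at a uniform geometric rate. Such a graph is unique, so it is periodic when $f_1,f_2$ are periodic in $\theta$.

With $\alpha=as^3$, the map \eqref{eq:planar} is smooth in $s$. Near radius $r_j$, use as coordinates the function $J$ of Theorem~\ref{thm:drift} and an angle $\theta$ that advances uniformly along the unregularized flow. In these coordinates,
\[ \theta^+=\theta+s\omega(J)+O(s^2),\qquad J^+=J+2s^4J\big(R(\sqrt J)-a\big)+O(s^5), \]
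with $\omega>0$ and smooth remainders. Finitely many further averaging steps, as in Lemma~\ref{lem:avg}, make both increments independent of $\theta$ up to $O(s^8)$ in $C^1$. They do not change the displayed terms.

Suppose $R'(r_j)<0$, and take $\mathcal I=[r_j^2-Cs,r_j^2+Cs]$ with $C$ large. The strip maps into itself. We have $L_{2J}\le1-c_0s^4$ for some $c_0>0$, while $L_{1J}=O(s)$ and $L_{1\theta},L_{2\theta}=O(s^8)$. The theorem applies for small $s$. If $R'(r_j)>0$, apply it to the inverse map, which exists on bounded sets for small $s$.

2. Consider \eqref{eq:scalar} on the bounded range provided by Lemma~\ref{lem:reduce}. Remove from this range the interval $[0,s]$ and the intervals $|J-r_j^2|\le Cs$, with $C$ large. For large $k$, all increments of $J_k$ are $O(s^4)$. On each remaining gap they have a fixed sign and are bounded away from zero. So $J_k$ cannot stay in a gap forever, and it cannot cross a subinterval of a gap of length $s^2$ infinitely often in both directions. It therefore ends up within $O(s^2)$ of a single removed interval.

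If that interval surrounds $r_j^2$, the claim follows, since $\hat z_k\to0$ and $J_k=E_k(1+O(s))$. If it is $[0,s]$, then eventually $J_{k+1}\le(1-as^4)J_k+\varepsilon_k$, and $z_k\to0$.

\section{Calculation of the Fourth Lyapunov Coefficient}
Theorem~\ref{thm:fixed} rests on the following lemma, which shows that the first three Lyapunov coefficients of unregularized AGDA vanish. In this section, $T_\alpha$ denotes the planar map \eqref{eq:planar}.

\begin{lemma}\label{lem:lyap}
For $s\in(0,1)$ there is an even polynomial $J_0=Q+O(\|z\|^4)$ with
\[ J_0\circ T_0-J_0=l(s)\,Q^5+O(\|z\|^{12}). \]
\end{lemma}

\begin{proof}
Put $\eta=s/4$. The linear part of $T_0$ preserves $Q$ and rotates by the angle $2\arcsin\eta<\pi/5$. So there is no resonance of order at most ten. Solving degree by degree gives an even polynomial $J_0$ with
\[ J_0\circ T_0-J_0=\sum_{k=2}^5\lambda_kQ^k+O(\|z\|^{12}). \]
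Let $\nu$ be the measure $dx\,dy/c(xy)$, and let $\mathcal D=\{J_0\le\epsilon\}$ near the origin. If $\lambda_j=0$ for $j<k$, then
\begin{equation}\label{eq:flux}
\nu(T_0\mathcal D)-\nu(\mathcal D)=\frac{\pi\lambda_k}{\sqrt{1-\eta^2}}\,\epsilon^k+O(\epsilon^{k+1}).
\end{equation}
We compute the left side directly. This needs only the quartic part of $J_0$.

Write $c=1+c_1u+c_3u^3+O(u^5)$, with $c_1=-\frac12$ and $c_3=\frac1{24}$. Let $\bar x=x-\eta y$, so that $Q=\bar x^2+(1-\eta^2)y^2$, and let $\varrho(x,y)=(y,-x)$. The second half-step is $\varrho^{-1}\check S_x\varrho$, where $\check S_x$ is the first half-step $S_x$ with $c(u)$ replaced by $c(-u)$. Define $P$ by
\begin{align*}
(1-2\eta^2)P&=\tfrac\eta2(y^4-x^4)+4\eta^2x^3y-2\eta(1+\eta^2)x^2y^2\\
&=-\tfrac\eta2\bar x^4+2\eta^2\bar x^3y+(7\eta^3-2\eta)\bar x^2y^2+(6\eta^4-4\eta^2)\bar xy^3+\tfrac\eta2(1-\eta^2)(1-3\eta^2)y^4 .
\end{align*}
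Expanding gives
\begin{align*}
P(\bar x+\eta y,\,y)+P(y,\,-\bar x+\eta y)&=-4\eta\,\bar xy^2(\bar x+\eta y),\\
Q\circ\varrho S_x-Q=(c-1)(h^2cy^2-2hu)&=-4\eta c_1\bar xy^2(\bar x+\eta y)+O(\|z\|^6).
\end{align*}
Hence $(Q-c_1P)\circ\varrho S_x=Q+c_1P+O(\|z\|^6)$. The same holds for $\check S_x$ with $c_1$ negated. So we may take $c_1P$ as the quartic part of $J_0$. The set $\varrho S_x\mathcal D$ then has the same form as $\mathcal D$, with $c_1$ negated.

With $u_1=u-2\eta y^2c(u)$, the quantity $\nu(S_x\mathcal D)-\nu(\mathcal D)$ is the Lebesgue integral over $\mathcal D$ of
\[ -\frac{c(u_1)-c(u)-c'(u)(u_1-u)}{c(u)\,c(u_1)}=-4\eta^2c_3\,y^5\big(3\bar x+\eta y+4\eta c_1\bar xy^2\big)+O(\|z\|^{10}). \]
The term $\bar xy^7$ integrates to zero over $\{Q\le\epsilon\}$. The boundary of $\mathcal D$ is $Q=\epsilon-c_1P+O(\epsilon^3)$. Therefore
\[ \nu(S_x\mathcal D)-\nu(\mathcal D)=C(\eta)\,c_3\,\epsilon^4+\frac{4\pi\eta^2c_1c_3}{\sqrt{1-\eta^2}}\avg{y^5(3\bar x+\eta y)P}\epsilon^5+O(\epsilon^6), \]
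where the mean is over $\bar x=\cos\theta$, $y=\sin\theta/\sqrt{1-\eta^2}$. The second half-step contributes the same expression with $(c_1,c_3)$ negated. The $\epsilon^4$ terms cancel, and \eqref{eq:flux} gives
\[ \lambda_2=\lambda_3=\lambda_4=0,\qquad \lambda_5=8\eta^2c_1c_3\avg{y^5(3\bar x+\eta y)P}. \]
The part of $(1-2\eta^2)\,y^5(3\bar x+\eta y)P$ that is even in $\bar x$ equals
\[ \tfrac{11}2\eta^2\bar x^4y^6+(25\eta^4-14\eta^2)\bar x^2y^8+\tfrac12\eta^2(1-\eta^2)(1-3\eta^2)y^{10}. \]
The means of $\cos^4\theta\sin^6\theta$, $\cos^2\theta\sin^8\theta$ and $\sin^{10}\theta$ are $\frac3{256}$, $\frac7{256}$ and $\frac{63}{256}$. We conclude that
\[ \lambda_5=c_1c_3\,\frac{\eta^4(32\eta^2-25)}{16(1-\eta^2)^4(1-2\eta^2)}=l(s).\qedhere \]
\end{proof}

As $s\to0$, we have $l(s)\sim\frac{25}{196608}s^4$. This agrees with the coefficient of $r^{10}$ in $2s^4r^2R(r)$, which was obtained by a different method.

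\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
For small $\alpha$, the linear part of $T_\alpha$ is $1-\beta$ times an elliptic matrix of determinant one. That matrix preserves a quadratic form $Q_\alpha=Q+O(\alpha)$. Put $J_\alpha=J_0+Q_\alpha-Q$. Its increment is even in $z$, smooth in $\alpha$, and has quadratic part $((1-\beta)^2-1)Q_\alpha$. By Lemma~\ref{lem:lyap}, on a small fixed disc,
\[ J_\alpha\circ T_\alpha-J_\alpha=Q\big(l(s)Q^4-2s\alpha+O(Q^5+\alpha Q+\alpha^2)\big). \]
Let $Q_*=(2s\alpha/l(s))^{1/4}$, and note that $J_\alpha=Q(1+O(Q+\alpha))$. On $\{J_\alpha^4\le(1-\varepsilon/2)Q_*^4\}$, the function $J_\alpha$ decreases geometrically. This proves convergence.

If the disc is small enough, $J_\alpha$ increases at every point of it outside $\mathcal U=\{J_\alpha^4\le(1+\varepsilon/2)Q_*^4\}$. The factorization into shears in Step 5 above shows that $\|z^+\|/\|z\|$ is bounded below on the whole plane. So for small $\alpha$, no point outside the disc maps into $\mathcal U$ either. A trajectory that starts outside $\mathcal U$ never enters it, and cannot converge to the origin.
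\end{proof}

\end{document}
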